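# Item Scores for Free: Learning Arbitrary Context Effects from Sparse Comparisons at the Oracle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome of a pairwise comparison depends on the scores of the two items and on context, such as display order, length, or style. When each item is compared a bounded number of times, the scores cannot be estimated consistently, and their error enters the standard learning bounds for the context effect. We show that this cost can be removed in the Bradley-Terry model. On every comparison graph whose average degree exceeds a constant, maximizing the likelihood conditional on the win counts learns an arbitrary hypothesis class at the rate set by the complexity of that class alone, up to a second-order term. The loss is the mean absolute error of the identifiable part of the effect, outside an arbitrarily small fraction of comparisons determined by the graph. With $m$ comparisons and independent covariates, we obtain the $L^1$ rate $m^{-\alpha/(2\alpha+p)}$ for $\alpha$-smooth effects in dimension $p$ and the Euclidean rate $\sqrt{k\log(ep/k)/m}$ for $k$-sparse linear effects. The scores may depend adversarially on the covariates, and the graph need not be connected, random, or contain short cycles. For convex classes, the estimator can be computed in randomized polynomial time.

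## 1 Introduction

Pairwise comparisons are a main source of supervision in preference learning and model evaluation. A verdict reflects both the quality of the items and the circumstances of the comparison, and correcting an evaluator requires learning the second effect. Two difficulties arise together. The effect may be a complicated function of many features. The number $n$ of unknown item scores may also be proportional to the number $m$ of comparisons, since each response is typically judged only a few times.

Current theory handles one difficulty at a time. Orthogonal learning accommodates general hypothesis classes, but its bounds contain a power of the nuisance estimation error (Foster and Syrgkanis, 2023). That error does not vanish when $m/n$ is bounded. Conditioning on sufficient statistics eliminates the scores exactly, but its guarantees concern a few coefficients and rely on independent blocks or four-cycles (Andersen, 1970; Graham, 2017). For general sparse networks, Bonhomme and Dano (2023) characterize the valid moment restrictions and leave the analysis of estimation open. We ask whether a general hypothesis class can be learned on such a network as quickly as if the scores were known.

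We show that it can, once the average degree exceeds a constant. The estimator is the classical conditional maximum likelihood estimator. Its likelihood does not factorize, and in a graph of large girth no bounded set of outcomes can be changed while preserving the win counts. Our analysis instead reverses many long random cycles at once.

**Contributions.** (i) We prove an exponential separation bound for conditional likelihoods, valid for every deterministic design and every alternative (Theorem 3). (ii) We derive a learning bound for arbitrary classes with no term in $n/m$ (Theorem 4), and specialize it to nonparametric and high-dimensional models (Corollaries 5 and 6). (iii) We show that excluding some comparisons from the loss is unavoidable on general graphs (Proposition 2), and give a polynomial-time implementation for convex classes (Proposition 7).

## 2 Related Work

**Incidental Parameters in Comparison Models.** Joint maximum likelihood can be inconsistent when nuisance parameters grow with the sample (Neyman and Scott, 1948). Conditional likelihood resolves this for logistic models with one nuisance parameter per independent block (Rasch, 1960; Andersen, 1970; Chamberlain, 1980). With two-sided effects, available methods include bias correction for dense arrays (Fernández-Val and Weidner, 2016) and conditioning within quadruples (Graham, 2017; Jochmans, 2018). Dano et al. (2025) express identification through vectors in $\{-1,0,1\}^m$ that annihilate the nuisance design. Yan (2025) studies Bradley-Terry models with a growing number of covariates.

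**Learning with Nuisance Parameters.** Without nuisance parameters, likelihood methods attain the rate $\delta$ at which the metric entropy of the class balances $m\delta^2$, and this rate is minimax under general conditions (Wong and Shen, 1995; Yang and Barron, 1999). We call it the *oracle rate*. Orthogonalization reduces the effect of estimated nuisance parameters to second or higher order (Foster and Syrgkanis, 2023; Bonhomme et al., 2024). Appendix A compares the resulting bounds with ours and credits the techniques we use.

## 3 Comparison model and identifiable target

### 3.1 Context effects and conditional likelihood

Let $G=(V,E)$ be a loopless multigraph with $n$ items and $m$ comparisons. Each edge $e$ has a first endpoint $e^+$ and a second endpoint $e^-$. Define the incidence matrix by $(D\phi)_e=\phi(e^+)-\phi(e^-)$. We observe independent indicators that the first endpoint wins:
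$$
Y_e\sim\operatorname{Bernoulli}(p_e),\qquad \operatorname{logit}(p_e)=(Ds^\star)_e+f^\star_e. \tag{1}
$$
The scores $s^\star\in\mathbb R^V$ are unknown, and the context effect $f^\star\in\mathbb R^E$ is the target. Typically $f^\star_e=g^\star(X_e)$ for observed covariates $X_e$. Bipartite graphs give the Rasch model with covariates and the two-way fixed-effects logit model.

**Condition 1 (Moderate probabilities).** For some $\omega\in(0,1/2]$, every $p_e$ lies in $[\omega,1-\omega]$.

A *circulation* is a vector $c\in\mathbb R^E$ with $D^\top c=0$. It is a *unit circulation* if its entries lie in $\{-1,0,1\}$. Let $S(y)$ be the vector of win counts under outcomes $y$, and write $S=S(Y)$. Then $S(y)=S(y')$ exactly when $y-y'$ is a circulation. The log-likelihood conditional on $S$ is therefore free of the scores:
$$
\ell(f)=\langle f,Y\rangle-\log\sum_{y\in\{0,1\}^E:\,S(y)=S}e^{\langle f,y\rangle}. \tag{2}
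$$
It is concave on $\mathbb R^E$.

The effect $f^\star$ is identified only modulo vectors $D\phi$, or equivalently through its signed sums around cycles. For a constant order effect, this is the cycle criterion of Cai et al. (2026).

### 3.2 The expanding core and the loss

In a graph, let $\operatorname{vol}(U)$ be the sum of the degrees in a vertex set $U$, and let $\partial U$ be the set of edges leaving $U$.

**Condition 2 (Expanding core).** For some $\gamma\in(0,1]$ and $d\ge1$, the set $E'\subseteq E$ has the following property. Every component $H$ of $(V,E')$ that contains an edge has minimum degree at least $d$ and satisfies
$$
|\partial U|\ge \frac{\gamma\operatorname{vol}(U)}{\log_2^2\{2\operatorname{vol}(U)\}}\qquad\text{whenever }0<\operatorname{vol}(U)\le \operatorname{vol}(H)/2, \tag{3}
$$
with degrees and boundaries computed in $H$.

**Proposition 1 (Existence of a large core).** Let $\varepsilon\in(0,1)$ and $d\ge1$. Every graph with $m\ge 2dn/\varepsilon$ has a set $E'$ of at least $(1-\varepsilon)m$ edges satisfying Condition 2 with $\gamma=\varepsilon/8$.

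Thus the condition restricts only the average degree. The core depends only on $G$, and the estimator does not use it. If $G$ is an expander with large minimum degree, we may take $E'=E$.

We measure an error $\Delta\in\mathbb R^E$ by the seminorm
$$
\rho(\Delta)=\frac1m\min_{\phi\in\mathbb R^V}\sum_{e\in E'}|\Delta_e-(D\phi)_e|. \tag{4}
$$
On general graphs, $E'$ cannot be replaced by $E$, even for a one-dimensional class.

**Proposition 2 (Necessity of a core).** For every integer $k\ge1$, there are $c_k>0$ and a sequence of simple $2k$-regular graphs with $m\to\infty$ such that every estimator $\widehat f$ satisfies
$$
\liminf_{m\to\infty}\ \sup\ \mathbb P\Big\{m^{-1}\min_\phi\|\widehat f-f^\star-D\phi\|_1\ge c_k\Big\}\ge\frac12 .
$$
The supremum is over scores and constant effects $f^\star=\beta\mathbf 1$ with $|\beta|\le\log 3$ and all $p_e\in[1/4,3/4]$.

## 4 Separation under the conditional likelihood

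For $B\ge1$, define
$$
T_B(\Delta)=m^{-1}\sum_e(|\Delta_e|-B)_+ .
$$
This vanishes when $\|\Delta\|_\infty\le B$.

**Theorem 3 (Conditional separation).** There are constants $d_*(\omega,\gamma)$ and $C(\omega)$ with the following property. Suppose Conditions 1 and 2 hold with $d\ge d_*$. For any $\Delta\in\mathbb R^E$ and $B\ge1$, let $r=\{\rho(\Delta)-CT_B(\Delta)\}_+$. Then
$$
\mathbb E\exp\Big\{\frac{\ell(f^\star+\Delta)-\ell(f^\star)}2\Big\}
\le 3\exp\Big[-\frac mC\min\Big\{r^2,\frac{r}{B\log^{24}m}\Big\}\Big]. \tag{5}
$$

The left side is the expected Hellinger affinity between the two conditional laws. For small bounded alternatives, it decays as $\exp\{-m\rho(\Delta)^2/C\}$. Paying for the scores by a union bound would instead introduce a factor exponential in $n$, which overwhelms the separation whenever $\rho(\Delta)\ll\sqrt{n/m}$.

The proof uses the fact that reversing a directed cycle of outcomes preserves $S$ and multiplies the likelihood ratio by a known factor. Appendix C constructs random cycles that follow $\Delta$ on average and rarely overlap. Appendix D reverses many of them simultaneously. The gain in the log-likelihood ratio is linear in the intensity of reversals, while the cost of changing the law of $Y$ is quadratic.

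## 5 Estimation over general hypothesis classes

### 5.1 Oracle rate for a fixed design

Write $\|v\|_m=\|v\|_2/\sqrt m$, and let $\xi$ have independent uniform signs. Let $\mathcal F\subseteq\mathbb R^E$ be a hypothesis class.

**Condition 3 (Class complexity).** For some $\delta\ge m^{-1/2}$ and $B\ge1$, the following hold.

(i) $\mathcal F\subseteq\mathcal F_0+\mathcal R$, where
$$
\log|\mathcal F_0|\le m\delta^2,\qquad \sup_{v\in\mathcal R}\|v\|_m\le\delta,\qquad \mathbb E\sup_{v\in\mathcal R}|\langle v,\xi\rangle|\le m\delta^2 .
$$

(ii) Some $f^\circ\in\mathcal F$ has $\|f^\circ-f^\star\|_m\le\delta$, and every $f\in\mathcal F$ has $T_B(f-f^\star)\le\delta$.

These are the usual entropy and local Rademacher requirements for regression. In particular, take any bounded class containing $f^\star$ that has a $\delta$-net of size at most $e^{m\delta^2}$. The net satisfies Condition 3 with $\mathcal R=\{0\}$.

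**Theorem 4 (Learning without a nuisance term).** Suppose Conditions 1–3 hold with $d\ge d_*(\omega,\gamma)$, and let $t\ge\delta$. With probability at least $1-3e^{-mt^2}$, every $\widehat f\in\mathcal F$ with $\ell(\widehat f)\ge\ell(f^\circ)-mt^2$ satisfies
$$
\rho(\widehat f-f^\star)\le C(\omega)\big(t+Bt^2\log^{24}m\big). \tag{6}
$$

The theorem covers exact and approximate maximizers of (2). For fixed $B$, it gives the oracle rate whenever $\delta\le\log^{-24}m$, which includes every polynomial rate.

### 5.2 Independent covariates

Now let the covariates $X_e$ be independent with common law $P$. The graph is fixed. The scores may be arbitrary functions of all the covariates, provided Condition 1 holds almost surely. In this setting the core disappears from the conclusions. Below, $d_0$ is a constant depending only on $\omega$.

**Corollary 5 (Nonparametric effects).** Suppose $m\ge d_0n$ and $f^\star_e=g^\star(X_e)$, where $g^\star$ belongs to a class $\mathcal G$ of functions bounded by $B/2$, with $B\ge1$. Let $\mathcal G_0\subseteq\mathcal G$ be a sup-norm $\delta$-net with $\log|\mathcal G_0|\le m\delta^2$, where $m^{-1/2}\le\delta\le\log^{-24}m$. If $\widehat g$ maximizes (2) over $\mathcal G_0$, then with probability at least $1-4e^{-m\delta^2}$,
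$$
\Big\|\widehat g-g^\star-\int(\widehat g-g^\star)\,dP\Big\|_{L^1(P)}\le C(\omega)B\delta .
$$

Centering is needed because scores can absorb a constant on a bipartite graph. For an $\alpha$-Hölder ball on $[0,1]^p$, the entropy is $O(\delta^{-p/\alpha})$, so the rate is $m^{-\alpha/(2\alpha+p)}$. For uniform $P$, this is the minimax rate even when the scores are known to be zero. The classical lower bound applies to the centered loss because it can be built from mean-zero bumps (Tsybakov, 2009, Chapter 2).

**Corollary 6 (High-dimensional linear effects).** Suppose $m\ge d_0n$ and $f^\star_e=\langle X_e,\beta^\star\rangle$, where $\beta^\star\in\mathbb R^p$ is $k$-sparse, $1\le k\le p$, and $P$ is centered, isotropic, and sub-Gaussian. There is a constant $C$, depending only on $\omega$ and the sub-Gaussian norm, such that the following holds whenever
$$
\sqrt{k\log(ep/k)/m}\le t\le (C\log^{24}m)^{-1}.
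$$
With probability at least $1-Ce^{-mt^2}$, every $k$-sparse $\widehat\beta$ with $\ell(X\widehat\beta)\ge\ell(X\beta^\star)-1$ satisfies $\|\widehat\beta-\beta^\star\|_2\le Ct$.

Taking $k=p$ gives the rate $\sqrt{p/m}$, with no logarithmic loss, for dimensions up to $m/\operatorname{polylog}(m)$.

### 5.3 Computation

**Proposition 7 (Polynomial-time maximization).** Let $\mathcal F\subseteq[-B,B]^E$ be closed and convex, with a polynomial-time Euclidean projection. With probability at least $1-\zeta$, a point $\widehat f\in\mathcal F$ with $\ell(\widehat f)\ge\max_{\mathcal F}\ell-1$ can be found in time polynomial in $m$, $B$, and $\log(1/\zeta)$.

## 6 Discussion

A constant number of comparisons per item suffices to learn context effects at the oracle rate, although it does not suffice to learn the scores. The guarantees have limits. The degree threshold from our proof is very large, and the algorithm is not intended to be practical. The general bound controls absolute error rather than squared error, and it does not give the oracle rate for classes whose rate is slower than $\log^{-24}m$. Removing these two restrictions, and treating links other than the logistic, remain open.

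# Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | Earlier bounds and techniques |
| B | Proofs of Propositions 1 and 2 |
| C | Construction of random circulations |
| D | Proof of Theorem 3 |
| E | Proofs of Theorem 4, Corollaries 5 and 6, and Proposition 7 |

**Notation.** In set operations, a circulation is identified with its support. The constant $C$ may change between occurrences. It depends only on $\Lambda$ in Appendix C, and only on $\omega$ elsewhere unless stated otherwise.

**Cited inequalities.** We use three facts about a vector $Y$ of independent Bernoulli variables.

1. For a nonempty set $\mathcal B$, define
$$
d_T(y,\mathcal B)=\sup_{\pi\ge0,\ \|\pi\|_2\le1}\ \min_{y'\in\mathcal B}\ \sum_{e:\,y_e\ne y'_e}\pi_e .
$$
Then $\mathbb P(Y\in\mathcal B)\,\mathbb P\{d_T(Y,\mathcal B)\ge u\}\le e^{-u^2/4}$ (Talagrand, 1995).
2. If $W$ is convex and $\lambda$-Lipschitz, then $W(Y)$ deviates from its median by at least $u$ with probability at most $4e^{-u^2/(4\lambda^2)}$ (Talagrand, 1995).
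3. Nonnegative decreasing functions $F_i$ satisfy $\mathbb E\prod_iF_i(Y)\ge\prod_i\mathbb EF_i(Y)$ (Harris, 1960).

## A Comparison with Earlier Bounds and Techniques

**Bounds through estimated scores.** With a constant number of comparisons per item, the root-mean-square error of the scores is of order at least $\sqrt{n/m}$. Orthogonalization of any fixed order leaves a fixed power of this quantity in the bound. Theorem 4 has no such remainder. On complete graphs, Yan (2025, Theorem 1) obtains coefficient error $O(\sqrt{p\log n/n})$ for a deterministic design with moderate probabilities. For independent covariates, Corollary 6 gives $O(\sqrt p/n)$ on those graphs and continues to apply at bounded degree.

**Bounds through conditioning.** Quadruple estimators can handle rare positive outcomes, but they need four-cycles of *observed* pairs. The identification results of Dano et al. (2025) allow longer cycles but do not give a rate for one growing graph. Theorem 3 supplies a finite-sample exponential bound, which is what permits a union bound over a rich class.

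**Techniques.** Condition 2 is a form of sublinear expansion (Komlós and Szemerédi, 1996), and Proposition 1 uses the standard recursive cutting argument (see Moshkovitz and Shapira, 2018). Lemma C.2 follows the spectral-profile method (Goel et al., 2006). Paths with exponential intersection tails were introduced by Benjamini et al. (1998) and used for statistical recovery by Abbe et al. (2018). Our expansion over successive intersections is a version of Khasminskii's lemma. Using a good set to control the lower tail of a partition function is a method of Talagrand from spin-glass theory. The passage from affinities to rates follows Wong and Shen (1995).

## B Supporting Results for the Comparison Design

### B.1 Proof of Proposition 1

Repeat two operations until neither applies.

- If a vertex has degree strictly between $0$ and $d$, delete its edges.
- If a set $U$ violates (3) in its current component, delete $\partial U$ and charge $\gamma/\log_2^2\{2\operatorname{vol}(U)\}$ to each half-edge at $U$.

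The first operation deletes at most $dn$ edges in total. The charges cover all other deletions.

After a half-edge is charged for $U$, its component lies inside $U$. The volume at its next charge is therefore at most $\operatorname{vol}(U)/2$. Its total charge is at most $\gamma\sum_{j\ge1}j^{-2}\le2\gamma$. Hence at most $dn+4\gamma m\le\varepsilon m$ edges are deleted. ∎

### B.2 Proof of Proposition 2

Arrange $N\ge3$ layers of $k$ vertices in a cycle. Join consecutive layers completely, with $e^+$ in the later layer. The vector $\mathbf 1$ is a circulation, so the loss is at least $|m^{-1}\langle\widehat f,\mathbf 1\rangle-\beta|$.

The logit function is not a polynomial on $[1/4,3/4]$. Hence some finitely supported signed measure on this interval annihilates all polynomials of degree at most $k^2$ but not the logit. Normalizing its positive and negative parts gives laws $\nu_0,\nu_1$ with equal moments up to order $k^2$ and different mean logits $b_0,b_1$.

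Under prior $j\in\{0,1\}$, draw $q_1,\ldots,q_N$ independently from $\nu_j$ and set $\beta=N^{-1}\sum_i\operatorname{logit}q_i$. Make the scores constant on layers, with successive differences $\operatorname{logit}q_i-\beta$. These differences sum to zero, so such scores exist. The $k^2$ comparisons in block $i$ then have success probability $q_i$.

Moment matching makes the law of $Y$ the same under both priors, while $\beta\to b_j$ in probability under prior $j$. The claim follows with $c_k=|b_0-b_1|/3$. ∎

## C Supporting Theory for Random Circulations

**Proposition C.1 (Random circulations with small overlaps).** Fix $\Lambda\ge2$ and $\gamma\in(0,1]$, and let $d$ be sufficiently large in terms of $\Lambda$ and $\gamma$. Let $H$ be a connected multigraph with $M$ edges and minimum degree at least $d$ that satisfies (3). Put $L=\lceil(2\log M)^6\rceil$.

For every circulation $J$ on $H$ with $\|J\|_\infty\le1$, there are a random unit circulation $c$ with at most $2L$ edges and a nonnegative kernel $K$ on pairs of edges with the properties below. Write $K(e,A)=\sum_{a\in A}K(e,a)$, and call $A$ *light* if $K(e,A)\le1$ for all $e\in A$.

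(i) $\big\|\mathbb Ec-\frac{L}{4M}J\big\|_\infty\le\frac{L}{8M}$.

(ii) For every $e$, we have $K(e,c)\le1/4$ almost surely and $\sum_aK(e,a)\le CL$.

(iii) Every light set $A$ satisfies $\mathbb E[\Lambda^{|c\cap A|}-1]\le CL|A|/M$.

By (ii), every subset of a possible support is light. Applying (iii) to singletons gives
$$
\mathbb P(e\in c)\le CL/M. \tag{C.1}
$$
Throughout this appendix, let $\eta=d^{-1/10}$ and $\theta=2\log\Lambda+3$. Note that $M\ge d$.

### C.1 A walk with prescribed drift

A *link* is a triple $(e,v,e')$ in which $v$ is an endpoint of both edges. We allow $e=e'$. Its *cost* is $2\log\deg(v)\ge1$. A *route* is a sequence of links, each starting at the edge where the preceding one ends. Let $\operatorname{dist}(e,e')$ be the least cost of a route from $e$ to $e'$, with the empty route allowed. This is a metric. Summing $e^{-\text{cost}}$ over all routes from $e$ gives
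$$
\sum_{e'}\exp\{-\operatorname{dist}(e,e')\}\le\sum_{j\ge0}(2/d)^j\le2. \tag{C.2}
$$

Set $\sigma(e,e^\pm)=\pm1$ and $\alpha(e,v)=\frac12+\frac14\sigma(e,v)J_e$. From an edge $e$, the walk chooses its endpoint $v$ with probability $\alpha(e,v)$ and then a uniform edge $e'$ at $v$. Let $Q$ be the resulting transition matrix on edges, and let $e_0,e_1,\ldots$ be the walk. Since $J$ is a circulation, $\sum_{e\ni v}\alpha(e,v)=\deg(v)/2$. Thus $Q$ is doubly stochastic.

Assign to a link the vector
$$
\tfrac12\{\sigma(e,v)\mathbf 1_e-\sigma(e',v)\mathbf 1_{e'}\},
$$
and call the sum along a route its *flow*. In a closed route, a visit to $e$ that enters through $v$ and leaves through $v'$ contributes $0$ or $\pm\mathbf 1_e$. Applying $D^\top$ to this contribution gives $\mathbf 1_{v'}-\mathbf 1_v$. These terms telescope, so the flow of a closed route is an integer circulation.

At stationarity, $\mathbb E[\sigma(e,v)\mid e]=J_e/2$ and $\mathbb E[\sigma(e',v)\mid e']=0$. Each link therefore has mean flow $J/(4M)$.

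**Lemma C.2 (Transition bounds).** Let $h_k=2\log(1/\eta)+k^{1/7}$. For all edges $e,e'$ and $1\le k\le2L$,
$$
|MQ^L(e,e')-1|\le\frac1M,\qquad Q^k(e,e')\le \exp(-h_k),\qquad Q^k(e,e')\le k\exp\Big\{-\frac{\operatorname{dist}(e,e')}{2k}\Big\}.
$$

*Proof.* Start at $e$, and let $v_k$ be the vertex of the $k$th link. Define
$$
u_k(v)=\frac{\mathbb P(v_k=v)}{\deg(v)}-\frac1{2M},\qquad y_k=\sum_v\deg(v)u_k(v)^2 .
$$
Then $y_1\le1/d$, and
$$
Q^k(e,a)-\frac1M=u_k(a^+)+u_k(a^-),\qquad
u_{k+1}(v)=\sum_{a\ni v}\frac{2\alpha(a,v)}{\deg(v)}\,\frac{u_k(a^+)+u_k(a^-)}2 .
$$
Jensen's inequality gives
$$
y_{k+1}\le\tfrac12\sum_a\{u_k(a^+)+u_k(a^-)\}^2=y_k-\tfrac12\|Du_k\|_2^2. \tag{C.3}
$$

Suppose $y_k>0$, and let $b$ be a degree-weighted median of $u_k$. Since $u_k$ has weighted mean zero and $\sum\deg(v)|u_k(v)|\le2$,
$$
\sum_v\deg(v)\{u_k(v)-b\}^2\ge y_k,\qquad \sum_v\deg(v)|u_k(v)-b|\le2 .
$$
Choose $z$ among the positive and negative parts of $u_k-b$ so that $\sum\deg(v)z(v)^2\ge y_k/2$. Put $\bar z=(z-y_k/16)_+$. Then $\sum\deg(v)\bar z(v)^2\ge y_k/4$, and the support of $\bar z$ has volume at most $\min(M,32/y_k)$.

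Write $\lambda_k=\log_2(64/y_k)$. Applying (3) to the level sets of $\bar z^2$, followed by Cauchy-Schwarz, gives
$$
\frac{\gamma}{\lambda_k^2}\sum_v\deg(v)\bar z(v)^2\le\|D(\bar z^2)\|_1\le\|D\bar z\|_2\Big\{2\sum_v\deg(v)\bar z(v)^2\Big\}^{1/2}.
$$
Hence $\|Du_k\|_2^2\ge\|D\bar z\|_2^2\ge\gamma^2y_k/(8\lambda_k^4)$. By (C.3), $\lambda_{k+1}\ge\lambda_k+\gamma^2/(16\lambda_k^4)$, so $\lambda_k^5\ge\gamma^2k/4$. Combining this with $y_k\le1/d$ yields
$$
|Q^k(e,a)-1/M|\le\sqrt{2y_k}\le C_\gamma d^{-1/4}\exp(-k^{1/6}).
$$
For large $d$, the first claim follows. The second also follows, because $1/M\le d^{-1/2}M^{-1/2}\le Cd^{-1/2}\exp(-k^{1/7})$ for $k\le2L$.

For the third claim, every route of $k$ links from $e$ to $e'$ uses a vertex of degree at least $R=\exp\{\operatorname{dist}(e,e')/(2k)\}$. The probability that link $j$ uses such a vertex and ends at a specified edge is at most $1/R$. Double stochasticity preserves this bound through the remaining steps. Sum over $j\le k$. ∎

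### C.2 Shortening the walk

A walk may linger in a small region, which would make its overlaps too large. We remove such stretches, allowing a replacement only where the original trajectory was unlikely.

For $0\le s<t\le L$, define
$$
\psi(s,t)=\frac{h_{t-s}/2-\operatorname{dist}(e_s,e_t)}{\theta},\qquad
\Psi(s,t)=\max_{s=t_0<\cdots<t_j=t}\ \sum_{i=1}^j\psi(t_{i-1},t_i).
$$
Set $\Psi(s,s)=0$. By definition, $\Psi$ is superadditive over adjacent intervals.

An *admissible route* is obtained by partitioning $[0,L]$ into intervals and using one of two kinds of piece on each:

- A *kept piece* is the original link on an interval of length one.
- A *free piece* on $[s,t]$ is any route from $e_s$ to $e_t$ of cost at most $\Psi(s,t)$.

The *shortened walk* is an admissible route with the fewest links, with ties broken by a fixed rule. By minimality, no piece has more links than the length of its interval.

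**Lemma C.3 (Sparsity).** The shortened walk has distinct edges, and every ball of radius $r$ contains at most $C(1+r)^7$ of them.

*Proof.* Let its edges be $a_0,\ldots,a_q$. Fix $i<j$ and put $r=\operatorname{dist}(a_i,a_j)$. Both claims follow from
$$
j-i\le2r+(3\theta r)^7. \tag{C.4}
$$
Replace the links from $a_i$ to $a_j$ by a least-cost route, which has at most $r$ links. If the result is admissible, minimality gives $j-i\le r$. This covers the case in which all the replaced links lie in one free piece.

Otherwise, define $s'\le s\le t\le t'$ and $F_1,F_2$ as follows.

- If the link leaving $a_i$ lies in a free piece, let $[s',s]$ be its interval and $F_1$ its cost after $a_i$. If that link is kept, let $s'=s$ be its starting time and $F_1=0$.
- If the link entering $a_j$ lies in a free piece, let $[t,t']$ be its interval and $F_2$ its cost before $a_j$. If that link is kept, let $t=t'$ be its ending time and $F_2=0$.

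Put $F=F_1+F_2$. Then $\operatorname{dist}(e_s,e_t)\le F+r$ and $j-i\le F+t-s$.

Treat the modified route on $[s',t']$ as one free piece. Its cost is at most $\Psi(s',s)+\Psi(t,t')-F+r$, whereas
$$
\Psi(s',t')\ge\Psi(s',s)+\Psi(t,t')+\frac{(t-s)^{1/7}/2-F-r}{\theta}.
$$
It is therefore admissible unless
$$
(\theta-1)F+\tfrac12(t-s)^{1/7}<(\theta+1)r .
$$
In that case $F\le2r$ and $t-s\le(3\theta r)^7$, which proves (C.4). ∎

**Lemma C.4 (Replacements are rare).** From any starting edge,
$$
\sum_{t=1}^L\mathbb E\exp\{\theta\Psi(0,t)\}\le C\eta. \tag{C.5}
$$
For the stationary walk and every edge $a$, the shortened walk visits $a$ with probability at most $CL/M$, and its expected flow at $a$ differs from $LJ_a/(4M)$ by at most $C\eta L/M$.

*Proof.* Define $W_k(e,e')=Q^k(e,e')\exp\{h_k/2-\operatorname{dist}(e,e')\}$. By Lemma C.2 and (C.2), its row and column sums are at most $2\exp(-h_k/2)$. These bounds sum over $k$ to at most $C\eta\le1/2$. Bounding the maximum over partitions by their sum and using the Markov property gives a geometric series, which proves (C.5).

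We next count original visits to $a$ in replaced intervals. Each such interval has $\Psi\ge0$, so the expected count is at most
$$
\sum_{j=0}^L\ \sum_{s\le j\le t,\ s<t}\mathbb E\big[\exp\{\theta\Psi(s,t)\}\mathbf 1\{e_j=a\}\big]. \tag{C.6}
$$
Expand over partitions and mark a block containing $j$. Suppose it has length $k$ and starts $i$ steps before $j$. Its weight, summed over both end edges, is
$$
\sum_{e,e'}Q^i(e,a)Q^{k-i}(a,e')\exp\{h_k/2-\operatorname{dist}(e,e')\}
\le2\exp(h_k/2-h_{\lceil k/2\rceil})\le2\eta\exp(-0.4k^{1/7}).
$$
Here we bounded the longer transition by Lemma C.2, then used (C.2) and double stochasticity.

The uniform start and the earlier blocks contribute at most $2/M$, by the column-sum bounds. The later blocks contribute at most $2$, by the row-sum bounds. Summing over $i$, $k$, and $j$ bounds (C.6) by $C\eta L/M$.

A free piece on $[s,t]$ can visit $a$ only if $\Psi(s,t)\ge\operatorname{dist}(e_s,a)$. By stationarity, (C.2), and (C.5), the expected number of free pieces visiting $a$ is at most
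$$
\sum_{s<t}\mathbb E\exp\{\theta\Psi(s,t)-\operatorname{dist}(e_s,a)\}\le C\eta L/M .
$$
Each free piece visits $a$ at most once, and each removed or inserted visit changes the flow at $a$ by at most one. The original walk has mean flow $LJ/(4M)$ and visits $a$ with probability at most $(L+1)/M$. Both claims follow. ∎

### C.3 Overlap with a light set

Define
$$
K(e,a)=4\Lambda^2\sum_{k=1}^{2L}\sum_{e'}Q^k(e,e')\exp\{-2\operatorname{dist}(e',a)\}.
$$
By (C.2), $\sum_aK(e,a)\le CL$.

**Lemma C.5 (Overlap bound).** If $A$ is the edge set of a shortened walk, then $K(e,A)\le C\eta$ for every $e$. If $A$ is any fixed light set and $N$ counts the links of the stationary shortened walk that end in $A$, then
$$
\mathbb E[\Lambda^{2N}-1]\le CL|A|/M .
$$

*Proof.* Take the geometric mean of the last two bounds in Lemma C.2. The triangle inequality and (C.2) give
$$
K(e,a)\le C\eta\sum_{k\ge1}\sqrt k\,\exp\Big\{-\frac{k^{1/7}}2-\frac{\operatorname{dist}(e,a)}{4k}\Big\}.
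$$
For a shortened walk, Lemma C.3 implies $\sum_{a\in A}\exp\{-\operatorname{dist}(e,a)/(4k)\}\le Ck^7$. This proves the first claim.

Now let $A$ be nonempty and light. Define
$$
b(e)=\operatorname{dist}(e,A),\qquad \varphi(e)=\sum_{a\in A}\exp\{-2\operatorname{dist}(e,a)\},\qquad g=\sum_{k=1}^LQ^k\varphi .
$$
Then $\exp(-2b)\le\varphi\le2$ and $\sum_e\varphi(e)\le2|A|$. We claim that
$$
g(e)\le\frac{\exp b(e)}{4\Lambda^2}. \tag{C.7}
$$
If $b(e)>L$, this follows from $g\le2L$ for large $d$. Otherwise, take a least-cost route from some $a\in A$ to $e$. It has $j\le L$ links. A link through $v$ has probability at least $1/\{4\deg(v)\}\ge\deg(v)^{-2}$, so $Q^j(a,e)\ge\exp\{-b(e)\}$. Hence $4\Lambda^2\exp\{-b(e)\}g(e)\le K(a,A)\le1$, which proves (C.7).

For $s<t$, define
$$
w(s,t)=\Lambda^2\mathbf 1\{t=s+1,\ e_t\in A\}+\Lambda^{2\Psi(s,t)}\mathbf 1\big\{\Psi(s,t)\ge\max\{b(e_s),b(e_t)\}\big\}.
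$$
A free piece has at most $\Psi(s,t)$ links. If it meets $A$, both of its ends are within distance $\Psi(s,t)$ of $A$. Considering the pieces that contribute to $N$ therefore gives
$$
\Lambda^{2N}-1\le\sum_{j\ge1}\ \sum_{0\le s_1<t_1\le\cdots\le s_j<t_j\le L}\ \prod_{i=1}^jw(s_i,t_i). \tag{C.8}
$$
By the choice of $\theta$,
$$
w(s,t)\exp b(e_t)\le\Lambda^2\varphi(e_t)\mathbf 1\{t=s+1\}+\varphi(e_s)\exp\{\theta\Psi(s,t)\}.
$$
Sum over $s<t$ and take expectations. From stationarity, (C.5) bounds the result by $CL|A|/M$. From a fixed edge $e$, (C.5) and (C.7) bound it by
$$
\Lambda^2g(e)+C\eta\{2+g(e)\}\le\tfrac12\exp b(e).
$$
Insert the factor $\exp b(e_{t_j})\ge1$ into the $j$th term of (C.8), and apply the Markov property at $t_{j-1},\ldots,t_1$. That term has expectation at most $2^{1-j}CL|A|/M$. Sum over $j$. ∎

### C.4 Proof of Proposition C.1

Sample a closed route of $2L$ links with probability proportional to the product of its link probabilities. The normalizing constant is $\operatorname{tr}Q^{2L}=1+O(1/M)$. Relative to the stationary walk of length $L$, each half has density
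$$
\frac{MQ^L(e_L,e_0)}{\operatorname{tr}Q^{2L}}=1+O(1/M). \tag{C.9}
$$
Shorten the two halves separately, and let $\bar c$ be the flow of the resulting closed route. By Lemma C.3, $\bar c$ is a circulation with at most $2L$ edges and $\|\bar c\|_\infty\le2$.

Consider the polytope of circulations supported on $\bar c$ with entries in $[-1,1]$. Its vertices are integral, since $D$ is totally unimodular. It contains $\bar c/2$, so we can choose a random vertex $c$ with conditional mean $\bar c/2$.

Lemma C.4 and (C.9) give $\|\mathbb Ec-LJ/(4M)\|_\infty\le C\eta L/M$, which proves (i) for large $d$. The first part of Lemma C.5 proves (ii).

Finally, let $N_1,N_2$ count the links ending in $A$ in the two shortened halves. Then $|c\cap A|\le N_1+N_2$, so
$$
\Lambda^{|c\cap A|}-1\le(\Lambda^{2N_1}-1)+(\Lambda^{2N_2}-1).
$$
Lemma C.5 and (C.9) prove (iii). ∎

## D Proof of Theorem 3

### D.1 Choosing the circulations

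Put $\Lambda=\omega^{-2}$. On each component $H$ of the core, let $\widetilde\Delta$ be a vector of least $\ell_1$ norm among the restrictions of $\Delta-D\phi$ to $H$. Linear programming duality gives a circulation $J$ with $\|J\|_\infty\le1$ and $\langle J,\widetilde\Delta\rangle=\|\widetilde\Delta\|_1$.

Apply Proposition C.1 to obtain $c_H$, with parameters $M_H,L_H$. Extend the kernels $K$ by zero between components. Since $\langle\Delta,c_H\rangle=\langle\widetilde\Delta,c_H\rangle$, part (i) gives
$$
\mathbb E\langle\Delta,c_H\rangle\ge\frac{L_H}{8M_H}\|\widetilde\Delta\|_1 .
$$
Define $r_H=L_H^{-1}\,\mathbb E\min\{|\langle\Delta,c_H\rangle|,2BL_H\}$. The truncation removes at most $\sum_{e\in c_H}(|\Delta_e|-B)_+$. By (C.1), with a suitable constant in the definition of $r$,
$$
\sum_HM_Hr_H\ge mr/8. \tag{D.1}
$$

Choose $\lambda_H\in(0,1/L_H]$ to maximize $\lambda^2\,\mathbb P(|\langle\Delta,c_H\rangle|\ge\lambda)$, and call the maximum $\tau_H^2$. Integrating the tail separately below and above $1/L_H$ gives
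$$
L_Hr_H\le2\tau_H+2BL_H^3\tau_H^2 .
$$
Let $q=(B\lceil(2\log m)^6\rceil^4)^{-1}$. It follows that
$$
\mathcal E:=\sum_H\frac{M_H}{L_H^2}\tau_H^2\ge\frac1{16}\sum_HM_H\min(r_H^2,qr_H).
$$
For $u=\min(r/8,q)$, we have $\min(r_H^2,qr_H)\ge ur_H-u^2/4$. Thus (D.1) implies
$$
\mathcal E\ge\frac mC\min\Big\{r^2,\frac r{B\log^{24}m}\Big\}. \tag{D.2}
$$

Let $\mathcal C$ consist of all possible values $c$ of $\pm c_H$, over all components, that satisfy $\langle\Delta,c\rangle\ge\lambda_H$. For such a $c$, set
$$
\lambda_c=\lambda_H,\qquad z_c=\kappa\lambda_H\frac{M_H}{L_H^2}\,\mathbb P(c_H\in\{c,-c\}).
$$
Here $\kappa\in(0,1/4]$ is a small constant to be fixed. The constants $C$ in Sections D.2 and D.3 do not depend on it. Write
$$
\mu=\sum_cz_c,\qquad \mathcal V=\kappa^2\mathcal E,\qquad\text{so that}\qquad\sum_cz_c\lambda_c=\kappa\mathcal E .
$$
For a light set $A$ and an edge $e$ in $H$, Proposition C.1 and (C.1) give
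$$
\sum_cz_c(\Lambda^{|c\cap A|}-1)\le C\kappa\lambda_H\frac{|A|}{L_H},\qquad
\sum_cz_cK(e,c)\le C\kappa\lambda_H. \tag{D.3}
$$

### D.2 A weighted count of simultaneous reversals

For a unit circulation $c$, define
$$
Z_c(y)=\prod_{e:\,c_e=1}\frac{y_e}{p_e}\ \prod_{e:\,c_e=-1}\frac{1-y_e}{1-p_e}.
$$
Independence gives $\mathbb EZ_c=1$ and $\mathbb EZ_cZ_{c'}\le\omega^{-|c\cap c'|}$. Weighting by $Z_c$ fixes the outcomes on the support of $c$ and leaves the other outcomes unchanged. Hence, for every function $F$,
$$
\mathbb E[Z_c(Y)F(Y)]=\mathbb E[Z_{-c}(Y)F(Y+c)]. \tag{D.4}
$$

Call a family $\Gamma\subseteq\mathcal C$ *disjoint* if its supports are pairwise disjoint. For any family, define the crowding penalty
$$
\mathcal H(\Gamma)=4\sum_{(c_0,c_1,c_2)}\ \sum_{e\in c_0}K(e,c_1)K(e,c_2),
$$
where the outer sum is over ordered triples of pairwise disjoint members of $\Gamma$.

Suppose $\Gamma$ is disjoint with union $A$, and $e\in c_0\in\Gamma$ has $K(e,A)>1$. Each member contributes at most $1/4$ to $K(e,A)$. The contribution of $e$ to $\mathcal H(\Gamma)$ is therefore at least $4\cdot\frac34\cdot\frac12\ge1$. Consequently,
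$$
\text{deleting at most }\mathcal H(\Gamma)\text{ edges from }A\text{ leaves a light set.} \tag{D.5}
$$

Put $z'_c=z_c\exp(\lambda_c/2)\le2z_c$ and $\mu'=\sum_cz'_c\ge\mu+\kappa\mathcal E/2$. Define
$$
\Xi_+(y)=\sum_{\Gamma\text{ disjoint}}\Lambda^{-\mathcal H(\Gamma)}\prod_{c\in\Gamma}z_cZ_c(y),\qquad
\Xi_-(y)=\sum_{\Gamma\text{ disjoint}}\Lambda^{-\mathcal H(\Gamma)}\prod_{c\in\Gamma}z'_cZ_{-c}(y).
$$

**Lemma D.1 (Second moment).** $\mathbb E\,\Xi_+(Y)^2\le\exp(2\mu+C\mathcal V)$.

*Proof.* Expand the square over disjoint families $\Gamma,\Gamma'$. Let $A'$ be the light set obtained from $\Gamma'$ by (D.5). Then
$$
\Lambda^{-\mathcal H(\Gamma')}\,\mathbb E\prod_{c\in\Gamma}Z_c\prod_{c'\in\Gamma'}Z_{c'}\le\prod_{c\in\Gamma}\Lambda^{|c\cap A'|}.
$$
Each circulation in $H$ has at most $2L_H$ edges. By (D.3), the weighted sum over $\Gamma$ is therefore at most
$$
\exp\Big(\sum_cz_c\Lambda^{|c\cap A'|}\Big)\le\exp\Big(\mu+C\kappa\sum_{c'\in\Gamma'}\lambda_{c'}\Big).
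$$
Summing over $\Gamma'$ gives at most $\exp\{\mu+\sum_cz_c\exp(C\kappa\lambda_c)\}\le\exp(2\mu+C\mathcal V)$. ∎

**Lemma D.2 (Lower tail).** There is a constant $C_1(\omega)$ such that, if $\kappa$ is sufficiently small and $\mathcal V\ge1$,
$$
\mathbb P\{\log\Xi_-(Y)<\mu'-C_1\mathcal V\}\le2\exp(-4\mathcal V).
$$

*Proof.* **Part 1: A deterministic lower bound.** Define $\nu_c(y)=z'_cZ_{-c}(y)$. Taking $A$ to be the support of $c$ in (D.3) shows that $\nu_c(y)\le C\kappa\le1$.

For any vector $0\le\nu\le\nu(y)$, define the edge loads $\pi_e(\nu)=\sum_{c\ni e}\nu_c$. Let $\mathcal H(\nu)$ be the triple sum defining $\mathcal H(\mathcal C)$, with each term multiplied by $\nu_{c_0}\nu_{c_1}\nu_{c_2}$.

Form $\Gamma$ by including each $c$ independently with probability $\nu_c/(1+\nu_c)$. Then
$$
\Xi_-(y)\ge\prod_c(1+\nu_c)\ \mathbb E_\Gamma\big[\mathbf 1\{\Gamma\text{ disjoint}\}\Lambda^{-\mathcal H(\Gamma)}\big].
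$$
The penalty factor is decreasing in $\Gamma$. So is the indicator that a given overlapping pair $\{c,c'\}$ is not contained in $\Gamma$, and this indicator has expectation at least $\exp(-2\nu_c\nu_{c'})$. Apply Harris's inequality, Jensen's inequality, and $\log(1+u)\ge u-u^2$. Since $\|\pi(\nu)\|_2^2=\sum_{c,c'}\nu_c\nu_{c'}|c\cap c'|$, we obtain
$$
\log\Xi_-(y)\ge\sum_c\nu_c-\|\pi(\nu)\|_2^2-\mathcal H(\nu)\log\Lambda. \tag{D.6}
$$

**Part 2: A set of probability one half.** Take $\nu=\nu(Y)$, so that $\mathbb E\sum_c\nu_c=\mu'$. For integers $N\ge0$, both $\omega^{-N}-1$ and $N\omega^{-N}$ are at most $\Lambda^N-1$. Hence (D.3) gives
$$
\operatorname{Var}\Big(\sum_c\nu_c\Big)+\mathbb E\|\pi(\nu)\|_2^2\le8\sum_{c,c'}z_cz_{c'}(\Lambda^{|c\cap c'|}-1)\le C\mathcal V .
$$
The three weights in each term of $\mathcal H(\nu)$ are independent. Using (D.3) and $|c|\lambda_c\le2$, where $|c|$ is the support size,
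$$
\mathbb E\mathcal H(\nu)\le C\sum_cz_c|c|(\kappa\lambda_c)^2\le C\mathcal V .
$$
Since $\mathcal V\ge1$, Chebyshev's and Markov's inequalities give a set $\mathcal A$ of probability at least $1/2$ with the following property. For $y\in\mathcal A$ and $\nu=\nu(y)$, the right side of (D.6) is at least $\mu'-C\mathcal V$, and $\|\pi(\nu)\|_2^2\le C\mathcal V$.

**Part 3: Amplification.** Let $\mathcal B=\{y':\log\Xi_-(y')<\mu'-C_1\mathcal V\}$, which we may assume is nonempty. Fix $y\in\mathcal A$, put $\pi=\pi(\nu(y))$, and take any $y'\in\mathcal B$.

In $\nu(y)$, set to zero the weights of all circulations that meet $\{e:y_e\ne y'_e\}$. The resulting vector is at most $\nu(y')$. Its total mass has fallen by at most $\sum_{e:\,y_e\ne y'_e}\pi_e$, and neither penalty in (D.6) has increased. Applying (D.6) at $y'$ gives
$$
\sum_{e:\,y_e\ne y'_e}\pi_e\ge(C_1-C)\mathcal V .
$$
For sufficiently large $C_1$, this implies $d_T(y,\mathcal B)\ge4\sqrt{\mathcal V}$ for every $y\in\mathcal A$. Talagrand's inequality completes the proof. ∎

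### D.3 Bounding the affinity

Let
$$
R(y)=\frac{\exp\langle\Delta,y\rangle}{\mathbb E[\exp\langle\Delta,Y\rangle\mid S=S(y)]}.
$$
Then $R(Y)=\exp\{\ell(f^\star+\Delta)-\ell(f^\star)\}$ and $\mathbb ER=1$. We show that $\mathbb E\sqrt R\le3\exp(-\mathcal V)$. This is immediate if $\mathcal V<1$, so assume $\mathcal V\ge1$.

Adding a circulation preserves the win counts. Thus $R(y+c)=R(y)\exp\langle\Delta,c\rangle$ whenever $y$ and $y+c$ are both binary. The sum of a disjoint family is a unit circulation. Applying (D.4) to each such sum, and using $\langle\Delta,c\rangle\ge\lambda_c$, gives
$$
\mathbb E[\sqrt R\,\Xi_-]\le\mathbb E[\sqrt R\,\Xi_+]\le\exp(\mu+C\mathcal V).
$$
The second inequality is Cauchy-Schwarz with Lemma D.1.

Split $\mathbb E\sqrt R$ according to the event in Lemma D.2, and use Cauchy-Schwarz on that event. Since $\mu'\ge\mu+\kappa\mathcal E/2$,
$$
\mathbb E\sqrt R\le\exp\{-\kappa\mathcal E/2+(C+C_1)\kappa^2\mathcal E\}+\sqrt2\exp(-2\mathcal V).
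$$
For sufficiently small $\kappa=\kappa(\omega)$, this is at most $3\exp(-\kappa^2\mathcal E)$. Together with (D.2), this proves (5). ∎

## E Supporting Results for Estimation

### E.1 Proof of Theorem 4

Let $\mathcal R'=\mathcal R\cup\{f^\circ-f^\star\}$ and
$$
W=\sup_{v\in\mathcal R'}|\langle v,Y-\mathbb EY\rangle| .
$$
Symmetrization and contraction give $\mathbb EW\le2m\delta^2$. As a function of $Y$, $W$ is convex and $\delta\sqrt m$-Lipschitz. Convex concentration and $m\delta^2\ge1$ imply $\mathbb E\exp W\le\exp(Cm\delta^2)$.

For every $v\in\pm\mathcal R'$,
$$
\ell(f^\star+v)-\ell(f^\star)=\langle v,Y-\mathbb EY\rangle-\log\mathbb E[\exp\langle v,Y-\mathbb EY\rangle\mid S]\ge-W-\log\mathbb E[\exp W\mid S].
$$
By two applications of Markov's inequality, the right side is at least $-Cmt^2$ with probability at least $1-2e^{-mt^2}$. Work on this event.

Let $\widehat f$ satisfy the hypothesis of the theorem. Then $\ell(\widehat f)\ge\ell(f^\star)-Cmt^2$. Write $\widehat f=f_0+v$ with $f_0\in\mathcal F_0$ and $v\in\mathcal R$, and put $\Delta=(f_0-f^\star)/2$. Concavity on all of $\mathbb R^E$ gives
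$$
\ell(f^\star+\Delta)\ge\tfrac12\ell(\widehat f)+\tfrac12\ell(f^\star-v)\ge\ell(f^\star)-Cmt^2. \tag{E.1}
$$
Moreover, $T_B(\Delta)\le2\delta$ and $\rho(\widehat f-f^\star)\le2\rho(\Delta)+\delta$.

There are at most $e^{mt^2}$ possible vectors $\Delta$. Consider one with $T_B(\Delta)\le2\delta$ and
$$
\rho(\Delta)>C'(t+Bt^2\log^{24}m).
$$
For sufficiently large $C'$, Theorem 3 and Markov's inequality show that (E.1) has probability at most $e^{-2mt^2}$. A union bound completes the proof. ∎

### E.2 Proofs of Corollaries 5 and 6

Take the core from Proposition 1 with $\varepsilon=1/2$ and $d=d_*(\omega,1/16)$. It exists when $d_0$ is sufficiently large.

**Lemma E.1 (Population loss).** If $d_0$ is sufficiently large and the coordinates of $\Delta$ are independent copies of an integrable variable $U$, then
$$
\mathbb E\rho(\Delta)\ge\mathbb E|U-U'|/32,
$$
where $U'$ is an independent copy of $U$.

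*Proof.* Let $m'=|E'|\ge m/2$. By Sauer's lemma, the vectors $D\phi$ have at most $(em/n)^n$ sign patterns on $E'$, with zero counted as negative. By Hoeffding's inequality, $\xi$ is within Hamming distance $m'/4$ of a given pattern with probability at most $e^{-m'/8}$. Each disagreement contributes at least one to (4). For large $d_0$, a union bound gives $\mathbb P\{\rho(\xi)\ge1/8\}\ge1/2$, so $\mathbb E\rho(\xi)\ge1/16$.

Let $\Delta'$ be an independent copy of $\Delta$. The vector $\Delta-\Delta'$ has the law of $(\xi_e|\Delta_e-\Delta'_e|)_e$. The triangle inequality and Jensen's inequality conditional on $\xi$ give
$$
2\mathbb E\rho(\Delta)\ge\mathbb E\rho(\Delta-\Delta')\ge\mathbb E|U-U'|\ \mathbb E\rho(\xi).\qquad∎
$$

*Proof of Corollary 5.* For $g\in\mathcal G_0$, let $\Delta^g_e=(g-g^\star)(X_e)$. Conditionally on the covariates, Theorem 4 gives $\rho(\Delta^{\widehat g})\le CB\delta$ with probability at least $1-3e^{-m\delta^2}$.

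Changing one covariate changes $\rho(\Delta^g)$ by at most $2B/m$. By the bounded-differences inequality and a union bound, with probability at least $1-e^{-m\delta^2}$,
$$
\mathbb E\rho(\Delta^g)\le\rho(\Delta^g)+2B\delta\qquad\text{for all }g\in\mathcal G_0 .
$$
Now apply Lemma E.1 and $\mathbb E|U-\mathbb EU|\le\mathbb E|U-U'|$. ∎

*Proof of Corollary 6.* Here constants may also depend on the sub-Gaussian norm. Let $\mathcal U$ be the set of $2k$-sparse unit vectors. All nets of $\mathcal U$ are chosen separately on each support.

The standard singular-value bound (Vershynin, 2018, Theorem 4.6.1) and a union bound over supports give $\|Xu\|_m\le2$ on $\mathcal U$, except with probability $Ce^{-m/C}$.

For fixed $u\in\mathcal U$, comparison of the first, second, and fourth moments, together with Lemma E.1, bounds $\mathbb E\rho(Xu)$ below by a positive constant. The Doob martingale increments of $\rho(Xu)$ have conditional sub-Gaussian norm at most $C/m$. Thus $\rho(Xu)$ is at least half that constant, except with probability $e^{-m/C}$. A net of constant precision and $\rho\le\|\cdot\|_m$ now give a constant $c_0>0$ such that
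$$
c_0\le\rho(Xu)\le\|Xu\|_m\le2\qquad\text{for all }u\in\mathcal U, \tag{E.2}
$$
except with probability $Ce^{-m/C}\le Ce^{-mt^2}$. Condition on covariates satisfying (E.2).

For a constant $A\ge2$, let
$$
\mathcal F=\{f^\star\}\cup\{f^\star+AtXu:u\in\mathcal U\},\qquad
\mathcal R=\{Xv:\ v\text{ is }2k\text{-sparse},\ \|v\|_2\le t\}.
$$
A $(1/A)$-net of $\mathcal U$ gives $\mathcal F\subseteq\mathcal F_0+\mathcal R$ with $\log|\mathcal F_0|\le Cmt^2\log A$. A $(1/2)$-net and the sub-Gaussian maximal inequality give $\mathbb E\sup_{v\in\mathcal R}|\langle v,\xi\rangle|\le Cmt^2$. Also, $T_1(AtXu)\le\|AtXu\|_m^2\le4A^2t^2$.

For $t\le A^{-2}$, Condition 3 therefore holds with $f^\circ=f^\star$, $B=1$, and $\delta=Ct\sqrt{\log A}$. When $\delta\le\log^{-24}m$, Theorem 4 shows, with probability at least $1-3e^{-mt^2}$, that every $f\in\mathcal F$ with $\ell(f)\ge\ell(f^\star)-1$ has
$$
\rho(f-f^\star)\le Ct\sqrt{\log A}.
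$$
Fix $A$ so that this is less than $c_0At$. The upper bound on $t$ in the corollary ensures the two smallness requirements. By (E.2), every $u\in\mathcal U$ then has $\ell(f^\star+AtXu)<\ell(f^\star)-1$. Concavity along the segment from $\beta^\star$ to $\widehat\beta$ gives $\|\widehat\beta-\beta^\star\|_2<At$. ∎

### E.3 Proof of Proposition 7

Form an $m\times m$ matrix with one row for each edge and $S_v$ columns for each vertex $v$. In row $e$, put $\exp(f_e)$ in the columns of $e^+$, put $1$ in the columns of $e^-$, and put $0$ elsewhere. Its permanent equals $\prod_vS_v!$ times the sum in (2).

We have $\partial_e\ell(f)=Y_e-\mathbb P_f(Y_e=1\mid S)$. This conditional probability is a ratio of two permanents. The numerator is obtained by setting the entries of row $e$ in the columns of $e^-$ to zero.

The permanent of a nonnegative matrix can be approximated to relative error $u$, with failure probability $\zeta$, in time polynomial in the input size, $1/u$, and $\log(1/\zeta)$ (Jerrum et al., 2004). We can therefore compute every gradient coordinate to within $1/(4Bm)$ in polynomial time.

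The gradients have norm at most $\sqrt m$, and $\mathcal F$ has diameter at most $2B\sqrt m$. After $O(B^2m^2)$ steps, averaged projected gradient ascent has optimization error at most $1/2$, plus the effect of the gradient errors. That effect is at most $2Bm/(4Bm)=1/2$. A union bound over the permanent computations completes the proof. ∎
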